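# Worst-case number of corrections in online parameter estimation from binary observations

Claude

*Autonomous unpublished manuscript*

## Abstract

The unrelaxed LIMBO algorithm estimates a finite impulse response of length $L$ from the signs of the output, by reflecting its estimate whenever a sign is mispredicted. We determine how many such corrections an input can provoke when the observations are noise-free and have an angular margin $\gamma$. For fixed $L\ge3$ and $0<\gamma\le1/(15\sqrt L)$, the worst case has order $m^{2L-3}$ for inputs with $m$ distinct regressors and $q^{L^2+L-4}$ for inputs with $q$ arbitrary levels. It has order $q^L$ when the $q$ levels are equally spaced and symmetric about zero, and $p^2$ for inputs of period $p$. The upper bounds hold for every positive margin and every initial estimate.

*Key words:* System identification; binary signals; quantized inputs; reflection method; mistake bounds.

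## 1 Introduction

Identification from binary observations suits the self-test of micro-electronic devices, because a comparator is the only sensor needed. The recursive method LIMBO was designed for this purpose (Jafari et al., 2010, 2012), and its behaviour under noise was studied by Bourgois & Juillard (2012).

In its unrelaxed form, LIMBO corrects its estimate by a reflection. Jafari et al. (2012) raise the possibility that the estimate might then circle the true parameter indefinitely. They observe in a footnote that it converges when a separable training set is repeated, and they simulate inputs with a finite number of levels. This suggests a quantitative question. *For how many corrections can such an input keep the estimate moving, and does the answer depend on where the levels are placed?*

For the classical perceptron started at zero, a margin $\gamma$ limits the number of corrections to $\gamma^{-2}$ (Novikoff, 1962). That argument does not cover reflections, whose steps may be arbitrarily short. The reflection rule goes back to Motzkin & Schoenberg (1954), who proved finite termination when the solution set has an interior and the most violated inequality is always selected. The complexity of their method was studied by Goffin (1980, 1982). Dasgupta et al. (2009) bounded the number of mistakes of the rule for independent examples distributed uniformly on a sphere.

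Here the order of the inequalities is dictated by the input. The closest earlier work is that of Athreya et al. (2018). They prove that reflections into $m$ half-spaces with a common interior point stop whatever the order, and that no bound depends on $m$ alone. They also give an explicit bound for systems of pinned balls. For billiard trajectories in a polyhedral cone, whose velocities obey the same rule, a uniform bound is due to Sinai (1978). The explicit bound of Burago et al. (1998) is exponential in $m$, and exponential growth does occur when the dimension grows with $m$ (Burago & Ivanov, 2021).

We show that, at fixed length and margin, the growth is polynomial. For $L\ge3$ and $\gamma\le1/(15\sqrt L)$, we find its exact degree in four classes of inputs. The degree $2L-3$ exceeds the degree $L-1$ of the number of sign patterns that the estimate can predict. Moreover, the spacing of the levels changes the exponent: for $L=4$, the worst case has order $q^4$ with a uniform quantizer and $q^{16}$ with arbitrary levels.

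The article is organized as follows. Section 2 sets out the framework. Section 3 states the main theorem and proves the upper bounds. Section 4 constructs inputs that attain them, and section 5 concludes.

## 2 Notations and framework

The input $u_k$ drives a filter with impulse response $\theta\in\mathbb R^L$, where $\|\theta\|=1$. The output is
$$y_k=\theta^\top\phi_k,\qquad \phi_k=[u_k,\dots,u_{k-L+1}]^\top ,$$
and its sign $s_k$ is observed without noise.

**Assumption 1** *There is $\gamma\in(0,1]$ such that $|y_k|\ge\gamma\|\phi_k\|>0$ for all $k\ge1$.*

We call $n_k=s_k\phi_k/\|\phi_k\|$ the *normal* at time $k$, so that $\theta^\top n_k\ge\gamma$. Starting from any unit vector $\hat\theta_1$, the unrelaxed algorithm, given by equations (7)–(9) of Jafari et al. (2012), is
$$\hat\theta_{k+1}=\hat\theta_k-2\min(n_k^\top\hat\theta_k,0)\,n_k. \tag{1}$$
A *correction* occurs when $n_k^\top\hat\theta_k<0$. Let $N$ be the total number of corrections.

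**Remark 1** *For an input with finitely many levels, assumption 1 holds for some $\gamma$ exactly when the output never vanishes. The margin concerns only the regressors that actually occur.*

The *worst case* of a class of inputs is the supremum of $N$ over all filters, initial estimates and inputs of the class that satisfy assumption 1. Constants implied by $O$ and $\Theta$ depend only on $L$ and $\gamma$, unless stated otherwise.

## 3 The number of corrections and its upper bounds

### 3.1 Main result and basic approach

**Theorem 2** *Fix $L\ge3$ and $0<\gamma\le1/(15\sqrt L)$. As $m$, $q$ or $p$ tends to infinity, the worst case of algorithm (1) is as follows.*

| | Class of inputs | Worst case |
|---|---|---|
| (a) | at most $m$ distinct regressors | $\Theta(m^{2L-3})$ |
| (b) | at most $q$ distinct levels | $\Theta(q^{L^2+L-4})$ |
| (c) | levels in $\{1-q,\,3-q,\dots,q-1\}$ | $\Theta(q^L)$ |
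| (d) | period $p$ | $\Theta(p^2)$ |

*The upper bounds hold for every $\gamma\in(0,1]$.*

**Remark 3** *The lower bounds need some restriction on $\gamma$. If $\gamma\ge1/\sqrt2$, any two normals have a nonnegative inner product. A satisfied inequality then stays satisfied, so $N\le m$.*

Let $\mathcal N$ be the set of normals, with $|\mathcal N|\le m$. A *run* is a finite, nonempty succession of consecutive corrections. A bound on the size of all runs also bounds $N$.

Join the estimates of a run by segments, and parametrize the resulting path $x(t)$, $0\le t\le S$, by arc length. Its *vertices* are the estimates, which are unit vectors. Each *edge* has a direction $n\in\mathcal N$, and its midpoint is orthogonal to $n$. Projecting on $\theta$ gives
$$\gamma|t-t'|\le\|x(t)-x(t')\|\le|t-t'|,\qquad S\le2/\gamma. \tag{2}$$

**Lemma 4** *Let $z$ be a vertex of a run, and let $\zeta$ be the maximum of $|n^\top z|$ over the normals used in the run. Then*
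$$\gamma^2S/4\le\zeta\le S. \tag{3}$$
*If $z$ is the first vertex, one of these normals satisfies $n^\top z\le-\gamma^2S/2$.*

**PROOF.** Every midpoint lies within $S$ of $z$, so $\zeta\le S$. One end $x$ of the path is at arc distance $r\ge S/2$ from $z$. Since both are unit vectors,
$$\gamma^2r^2\le\|x-z\|^2=-2z^\top(x-z)\le2r\zeta .$$
If $z$ is the first vertex, then $r=S$, and $x-z$ is a nonnegative combination of the normals with total weight $S$. The last term can then be replaced by $2S\max(-n^\top z)$. ∎

An *octave* is an interval $[2^j,2^{j+1})$ with $j\in\mathbb Z$. Let $\Lambda$ be the largest number of octaves met by $\{|n^\top z|:n\in\mathcal N\}$, as $z$ ranges over $\mathbb R^L$. Clearly $\Lambda\le m$. The parameters of the vertices and of the edge midpoints are called *marks*. The next lemma shows that, seen from any mark, the other marks occupy few scales.

**Lemma 5** *The distances from a given mark to the other marks meet at most $D=8\Lambda\log_2(4/\gamma)$ octaves.*

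**PROOF.** Fix a vertex $z$, and apply (3) to the run between $z$ and another vertex. Their arc distance lies in $[\zeta,4\zeta/\gamma^2]$, where $\zeta=|n^\top z|$ for some $n\in\mathcal N$. These distances therefore meet at most $2\Lambda\log_2(4/\gamma)$ octaves.

For two arbitrary marks, extend the interval between them outwards to the nearest vertices. Its length at most doubles, and the given mark is replaced by one of at most two vertices. This costs a factor of four. ∎

### 3.2 Finitely many regressors or levels

**Proposition 6** *With $A=\lceil48D/\gamma^2\rceil$,*
$$N\le9\gamma^{-2}\,m\,(mA)^{L-2}=O(m^{L-1}\Lambda^{L-2}). \tag{4}$$

**PROOF.** Fix a run. In this proof, intervals have distinct marks as endpoints. An interval $I$ is *$\kappa$-close* to a subspace $F$ if, at both endpoints, the path is within $\kappa|I|$ of $F$. Let $T_\kappa(F)$ be the largest number of such intervals with disjoint interiors. Put $\eta=\gamma/4$ and $K=3/\gamma$.

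*Step 1. An interval that is $\eta$-close to $F$ is $K$-close to $F\cap n^\perp$, for some $n\in\mathcal N$ not orthogonal to $F$.*

Let $\ell=|I|$, and let $P$ be the orthogonal projection on $F$. By (2), the displacement over $I$ has a projection of norm at least $\gamma\ell-2\eta\ell=\gamma\ell/2$. Since $I$ is a union of half-edges, one of them has a direction $n$ with $\|Pn\|\ge\gamma/2$.

This half-edge meets $n^\perp$. Hence $|n^\top x|\le\ell$ when $x$ is the position at either endpoint of $I$, and
$$\operatorname{dist}(x,F\cap n^\perp)\le\|x-Px\|+\frac{|n^\top Px|}{\|Pn\|}\le\eta\ell+\frac{2(1+\eta)\ell}{\gamma}\le K\ell .$$

*Step 2. For every subspace $F$,*
$$T_K(F)\le A\,(T_\eta(F)+1)-1. \tag{5}$$

Write $f(t)=\operatorname{dist}(x(t),F)$. Suppose that an interval $J$ contains no $\eta$-close interval, and let $t_0$ minimize $f$ among its marks. Then $f(t)>\eta|t-t_0|$ at every other mark of $J$.

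Take a $K$-close interval in $J$ whose farther endpoint is at distance $r$ from $t_0$. Its length exceeds $\eta r/K$. The intervals with $r\in[2^j,2^{j+1})$ lie in a segment of length $4\cdot2^j$, so fewer than $4K/\eta=48/\gamma^2$ of them can have disjoint interiors. By lemma 5, $J$ contains fewer than $A$ non-overlapping $K$-close intervals.

Now order $T_K(F)$ non-overlapping $K$-close intervals and split them into consecutive groups of $A$. The convex hull of each complete group contains an $\eta$-close interval. Thus $\lfloor T_K(F)/A\rfloor\le T_\eta(F)$, which is (5).

*Step 3. Induction on the dimension.*

Put $\tau_j=1+\max_{\dim F=j}T_\eta(F)$. For $j\ge2$, the first two steps give
$$\tau_j\le1+m(A\tau_{j-1}-1)\le mA\,\tau_{j-1}.$$
If $\dim F=1$, an $\eta$-close interval is $K$-close to $\{0\}$. It contains a vertex, which has norm one, so its length is at least $1/(K+1)\ge\gamma/4$. By (2), $\tau_1\le9/\gamma^2$.

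Finally, the midpoints of successive edges with the same direction $n$ delimit intervals that are $\eta$-close to $n^\perp$. Each normal is therefore used at most $\tau_{L-1}$ times, and (4) follows. ∎

Since $\Lambda\le m$, this proves the upper bound (a). The upper bound (b) follows from $m\le q^L$ and the next lemma, because $L(L-1)+2(L-2)=L^2+L-4$. The lemma is in the spirit of Goemans' bound on geometrically decreasing sums, reported by Radzik (1992).

**Lemma 7** *If the input has at most $q$ levels, then $\Lambda=O(q^2)$.*

**PROOF.** Fix $z$. Among the octaves met by the numbers $|\phi_k^\top z|$, keep those whose index has the more frequent parity, and choose one regressor in each. Let $R$ be their number.

The successive ratios of these $R$ absolute values exceed 2, so the $2^R$ subset sums of the values $\phi_k^\top z$ are distinct. Each sum is determined by the number of times each level occurs at each of the $L$ positions. Hence
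$$2^R\le\binom{R+q}{q}^{L}\le\bigl(\mathrm e\,(1+R/q)\bigr)^{qL},$$
which forces $R=O(q)$. The numbers $|\phi_k^\top z|$ thus meet $O(q)$ octaves.

The norms $\|\phi_k\|$ also meet $O(q)$ octaves, since each is within a factor $\sqrt L$ of the absolute value of a level. The quotients $|\phi_k^\top z|/\|\phi_k\|$ therefore meet $O(q^2)$ octaves. ∎

### 3.3 Equally spaced levels

In case (c), the vectors $s_k\phi_k$ are nonzero integer vectors of norm at most $B=q\sqrt L$. Multiply each by a positive integer so that its norm lies in $[B/2,B]$. This leaves the normals unchanged.

For a set $\mathcal A$ of these vectors, of rank $r$, consider the $r$-dimensional volumes of the parallelepipeds spanned by its bases. Let $\chi(\mathcal A)$ be the ratio of the largest volume to the smallest, and put $\chi(\emptyset)=1$.

If $\mathcal A'\subset\mathcal A$, then $\chi(\mathcal A')\le\chi(\mathcal A)$. Indeed, all bases of $\mathcal A'$ can be completed by the same vectors of $\mathcal A$, which multiplies their volumes by a common factor.

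**Proposition 8** *A run whose normals come from a set $\mathcal A$ of rank $r$ has at most $C_r\chi(\mathcal A)$ corrections, where $C_r=r!\,(18/\gamma^2)^{r-1}$.*

**PROOF.** If $r=1$, there is only one normal, hence at most one correction. Let $r\ge2$ and argue by induction.

For a vertex $z$, let $\delta_z$ be the least $\delta$ for which $\{a\in\mathcal A:|a^\top z|\le\delta\}$ has rank $r$. Call this set $\mathcal B_z$. Its subset $\mathcal A_z=\{a\in\mathcal A:|a^\top z|<\delta_z\}$ has rank less than $r$.

Choose a basis of $\mathcal B_z$ with maximal volume. Since $\chi(\mathcal B_z)\ge\chi(\mathcal A_z)$, this volume is at least $\chi(\mathcal A_z)$ times the smallest volume for $\mathcal A$. By Cramer's rule, the coordinates of any $a\in\mathcal A$ in this basis are at most $\chi(\mathcal A)/\chi(\mathcal A_z)$ in absolute value. Together with (3), this yields
$$\frac{B\gamma^2S}{8}\le\max_{a\in\mathcal A}|a^\top z|\le r\,\delta_z\frac{\chi(\mathcal A)}{\chi(\mathcal A_z)}. \tag{6}$$
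In particular, $\delta_z>0$.

Divide the run into consecutive blocks. A block starting at $z$ ends at the first vertex at arc distance at least $\delta_z/B$, or at the end of the run.

Every edge of a block, except possibly the last, has its midpoint at distance less than $\delta_z/B$ from $z$. Its normal therefore comes from $\mathcal A_z$. By induction, the block has at most $1+C_{r-1}\chi(\mathcal A_z)\le2C_{r-1}\chi(\mathcal A_z)$ edges.

Over all blocks but the last, $\sum\delta_z/B\le S$, so (6) gives $\sum\chi(\mathcal A_z)\le8r\gamma^{-2}\chi(\mathcal A)$. For the last block, $\chi(\mathcal A_z)\le\chi(\mathcal A)$. The number of edges is thus at most
$$2C_{r-1}(8r\gamma^{-2}+1)\,\chi(\mathcal A)\le C_r\,\chi(\mathcal A).\qquad∎$$

The squared volumes are positive integers, and the volumes are at most $B^L$. This gives the upper bound (c):
$$N\le L!\,(18/\gamma^2)^{L-1}(q\sqrt L)^L. \tag{7}$$

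### 3.4 Periodic inputs

In case (d), $\Lambda\le m\le p$, and $N$ is finite by proposition 6. Suppose that, at the start of a period, the estimate is $z$ and the remaining path has length $r>0$.

By lemma 4, some normal satisfies $n^\top z\le-\gamma^2r/2$. It is presented during the period, and immediately afterwards $n^\top\hat\theta\ge0$. Hence $r$ decreases by at least $\gamma^2r/2$ during that period.

At most $\lceil2/\gamma^2\rceil$ periods can therefore start with $r$ in a given octave. Lemma 5, applied at the last vertex, gives
$$N\le8p^2\lceil2/\gamma^2\rceil\log_2(4/\gamma). \tag{8}$$
The right-hand side also bounds the time of the last correction, and it does not depend on $L$.

**Remark 9** *Proposition 6 does not use the shift structure of the regressors. It also bounds by $O(m^{2L-3})$ the number of collisions of a billiard trajectory in a convex polyhedral cone of $\mathbb R^L$ with $m$ walls and apex $0$, provided that the cone contains a ball of radius $\gamma$ centred at a unit vector.*

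## 4 Worst-case inputs

We now prove the lower bounds of theorem 2. It suffices to treat $\gamma=1/(15\sqrt L)$.

### 4.1 Presenting prescribed regressors

Put $d=L-1$ and $e_0=\mathbf 1/\sqrt L$, where $\mathbf 1=[1,\dots,1]^\top$. Complete $e_0$ to an orthonormal basis $e_0,\dots,e_d$ in which $e_1,\dots,e_{d-1}$ have last entry zero.

Rotate these $d-1$ vectors within their span so that $e_1+4\sum_{j=2}^{d-1}e_j$ is parallel to the vector whose first $2\lfloor d/2\rfloor$ entries alternate between $1$ and $-1$, the others being zero. The entries of this sum are then at most 4 in absolute value. Define
$$\nu=e_1+4\sum_{j=2}^{d}e_j,\qquad\theta=\frac{9\cdot\mathbf 1+\nu}{\|9\cdot\mathbf 1+\nu\|}. \tag{9}$$
The entries of $\nu$ are at most 8 in absolute value, and the denominator is less than $10\sqrt L$. All entries of $\theta$ thus exceed $1/(10\sqrt L)$.

A *word* is a nonzero vector $a\in\mathbb R^L$ with $\theta^\top a\ge\gamma\|a\|$. To present a sequence of words, send the entries of each in reverse order. Before and between the words, send at least $L$ samples of a level $U>0$. A finite sequence is followed by the constant level $U$.

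Any regressor other than the words contains a sample $U$ and overlaps at most one word. When $U$ is large compared with the words, it is close, after division by $U$, to a nonzero vector of zeros and ones. Hence there is a constant $U_L\ge1$ with the following property. If $U\ge U_L\|a\|$ for all the words $a$, these other regressors have a positive output, satisfy assumption 1, and cause no correction while
$$\|\hat\theta-e_0\|\le1/(2\sqrt L). \tag{10}$$
The last point holds because (10) makes every entry of $\hat\theta$ at least $1/(2\sqrt L)$.

Under (10), the algorithm therefore reacts only to the words. Each distinct word contributes at most $2L-1$ regressors, in addition to the constant one.

### 4.2 Nested construction for (a), (b) and (d)

We first work in the space $e_0^\perp$. A *wall* is an inequality $a^\top\xi\ge\beta$ with $0\ne a\perp e_0$. Presenting it reflects the point $\xi$ across its boundary if it is violated, and does nothing otherwise.

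Fix a finite sequence of walls, starting from $\xi=0$. Assume that none holds with equality when presented, and that each satisfies $\theta^\top a>\gamma\|a\|$. Represent each wall by any positive multiple of
$$a+\tau g,\qquad\text{where } g^\top e_0=-\beta, \tag{11}$$
with $g$ independent of $\tau$. Start from $\hat\theta_1=e_0$ and let $\tau\downarrow0$, allowing the remainders below to depend on the fixed sequence. If $\hat\theta=e_0+\tau\xi+O(\tau^2)$, then
$$(a+\tau g)^\top\hat\theta=\tau(a^\top\xi-\beta)+O(\tau^2).$$
When this quantity is negative, (1) produces
$$e_0+\tau\Bigl(\xi-2\frac{a^\top\xi-\beta}{\|a\|^2}a\Bigr)+O(\tau^2).$$
By induction, for small $\tau$, the vectors (11) are words, (10) holds throughout, and corrections occur exactly at the violated walls.

A *$j$-program with stride $h>0$* is a sequence of walls that carries $0$ to $he_j$, each wall being strictly violated when presented and having its vector $a$ in $\operatorname{span}(e_1,\dots,e_j)$. It adds $he_j$ in the same way to any multiple of $e_{j+1}$. Multiplying all offsets $\beta$ by a positive constant gives any desired stride.

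Fix positive integers $M$ and $G$. The walls $e_1^\top\xi\ge(i+\tfrac12)h/M$, for $0\le i<M$, form a 1-program. Given a $j$-program with $j<d$, put
$$b=e_1+\tfrac12e_j,\qquad c=e_{j+1}-b,\qquad\rho=1-2/\|c\|^2 .$$
Thus $\rho=5/13$ if $j=1$, and $\rho=1/9$ otherwise. Choose a stride $h<(1-\rho)\rho^G/2$.

The $(j+1)$-program consists of the rounds $(i,r)$, for $0\le i<M$ and $0\le r<G$, in lexicographic order. Round $(i,r)$ starts at
$$\xi=\bigl(i(1-\rho^G)+1-\rho^r\bigr)e_{j+1} \tag{12}$$
and has three stages.

1. Execute the $j$-program, which adds $he_j$.
2. Present the wall $c^\top\xi\ge i(1-\rho^G)+1-h\,b^\top e_j$. It is violated by $\rho^r$, so the reflection adds $(1-\rho)\rho^rc$. The component of $\xi$ orthogonal to $e_{j+1}$ is now $v_r=he_j-(1-\rho)\rho^rb$.
3. For each $l\in\{1,j\}$, present the wall $e_l^\top\xi\ge\tfrac12e_l^\top v_r$. By the choice of $h$, the coordinate $e_l^\top v_r$ is negative. The wall is therefore violated, and it resets this coordinate to zero.

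The round ends at the point (12) with $r+1$ in place of $r$. This is the start of the next round, including when $r+1=G$. The final point is $M(1-\rho^G)e_{j+1}$, as required.

The resulting $d$-program makes at least
$$M^dG^{d-1} \tag{13}$$
reflections. Its walls fall into families, each with a common vector $a$:

- $d$ *arithmetic* families, with offsets of the form $\beta'+i\beta''$, $0\le i<M$;
- at most $2(d-1)$ *geometric* families, with offsets of the form $\beta'+\rho^r\beta''$, $0\le r<G$, and with $a\in\{e_1,\dots,e_{d-1}\}$.

For the vectors $c$, the pair $(\nu^\top c,\|c\|)$ equals $(5/2,\sqrt{13}/2)$ or $(1,3/2)$. Also $\nu^\top e_l\ge1$. Every wall thus satisfies $\nu^\top a\ge\frac23\|a\|$, and (9) gives $\theta^\top a>\gamma\|a\|$.

**Case (a).** Take $G=M$ and $g=-\beta e_0$. The input has $O(M)$ distinct regressors and causes at least $M^{2d-1}=M^{2L-3}$ corrections.

**Case (b).** Take $M=Q^L$ and $G=Q^2$ for an integer $Q\ge2$. In an arithmetic family, write $i=\sum_{l=1}^Li_lQ^{l-1}$ with $0\le i_l<Q$, and choose
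$$g=-\beta'e_0-\beta''\sqrt L\,[i_1,\ i_2Q,\ \dots,\ i_LQ^{L-1}]^\top .$$
Entry $l$ of the word depends only on $i_l$, so the family needs at most $LQ$ levels.

In a geometric family, write $r=r_1+Qr_2$ with $0\le r_1,r_2<Q$, and use the word
$$\rho^{-Qr_2}\Bigl(a-\tau\sqrt L\,[\beta',0,\dots,0,\beta''\rho^r]^\top\Bigr).$$
Its first $L-1$ entries depend only on $r_2$. Since the last entry of $a$ is zero, the last entry of the word depends only on $r_1$. Again, $LQ$ levels suffice.

The input has at most $3dLQ+1$ levels. By (13), it causes at least $Q^{Ld+2(d-1)}=Q^{L^2+L-4}$ corrections.

**Case (d).** Take $G=M$, and keep only the rounds $(0,r)$ of the 2-program. Present periodically the $M$ walls of the 1-program, the wall of stage 2, and all $M$ walls of stage 3 in order of increasing index.

With $\omega=\frac32(1-\rho)$, the stage-3 wall of index $r'$ is $e_1^\top\xi\ge(h-\omega\rho^{r'})/2$. In period $r$, where $0\le r<M$, stage 2 leaves $e_1^\top\xi=h-\omega\rho^r$. The walls with $r'<r$ are then strictly satisfied, because $\rho<1/2$. Wall $r$ resets the coordinate to zero. The later walls have negative offsets and are strictly satisfied.

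Period $r$ thus reproduces round $(0,r)$, and at least $M^2$ corrections occur. One period takes $2L(2M+1)$ samples, and any longer period is obtained by adding samples $U$.

### 4.3 Construction for equally spaced levels

We make the estimate follow a fixed short curve, in hops whose average length is of order $q^{-L}$.

Choose $\sigma\in(0,1/10]$, depending only on $L$, so that every $a$ with $\|a-e_1\|\le5\sigma$ is a word. This is possible because $\theta^\top e_1>1/(10\sqrt L)$. Put
$$\varepsilon=\frac{\sigma}{24},\qquad U=q-1,\qquad R=\frac{U}{2U_L},\qquad\Gamma=\frac{U\mathbf 1+2\mathbb Z^L}{R}.$$
If $a\in\Gamma$ and $\|a-e_1\|\le5\sigma$, then $Ra$ uses allowed levels and can be presented as in section 4.1.

Let $\lambda=CR^{-L}$, where $C$ is fixed below and $q$ is large enough that $\lambda\le1/2$. Call a unit vector $x$ *good* if, for every $w\in\mathbb R^L$, some $a\in\Gamma$ satisfies
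$$\|a-w\|\le\varepsilon,\qquad|(a-w)^\top x|\le\varepsilon\lambda. \tag{14}$$
For each $w$ there are finitely many candidates $a$, so the good vectors form a closed set.

*Most vectors are good.* We use Khinchin's flatness theorem (see Kannan & Lovász, 1988). It provides a constant $W_L$ such that, for every convex body of $\mathbb R^L$ without integer points, some nonzero $b\in\mathbb Z^L$ satisfies $\max b^\top y-\min b^\top y\le W_L$ over the body.

If $x$ is not good, some cylinder with axis parallel to $x$, radius $\varepsilon/2$ and half-height $\varepsilon\lambda$ misses $\Gamma$. Hence some nonzero integer vector $b$ satisfies
$$\varepsilon\operatorname{dist}(b,\mathbb Rx)+2\varepsilon\lambda|b^\top x|\le2W_L/R .$$
It follows that $\operatorname{dist}(b,\mathbb Rx)=O(1/R)$ and $\|b\|=O(R^{L-1}/C)$. For a given $b$, the first condition confines $x$ to a set of spherical measure $O((R\|b\|)^{1-L})$. Since $\sum_{0<\|b\|\le H}\|b\|^{1-L}=O(H)$, the vectors that are not good have measure $O(1/C)$.

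*Choice of the curve.* For $\xi\perp e_0,e_1$ with $\|\xi\|\le\kappa$, consider
$$\pi(t)=\frac{e_0+\xi+te_1}{\|e_0+\xi+te_1\|},\qquad0\le t\le\kappa .$$
Fix $\kappa>0$, depending only on $L$, so small that $\|\pi'(t)-e_1\|\le\sigma$ and that every point within $\kappa$ of these curves satisfies (10). Then fix $C$ large enough, again depending only on $L$. By Fubini's theorem, there is a $\xi$ for which the parameters $t$ with $\pi(t)$ not good have measure at most $\kappa/4$. We call the other parameters good.

*One hop.* Let $t$ be good, let $\ell\ge\lambda$ with $t+\ell\le\kappa$, and suppose that the estimate $x$ satisfies $\|x-\pi(t)\|\le\sigma\ell$. Put $\Delta=\pi(t+\ell)-x$ and $w=\Delta/\|\Delta\|$. Then $\|\Delta-\ell e_1\|\le2\sigma\ell$, so $\|w-e_1\|\le4\sigma$. Moreover $w^\top x=-\|\Delta\|/2$, and reflection across $w^\perp$ sends $x$ to $\pi(t+\ell)$.

Choose $a$ by (14) at the good vector $\pi(t)$. Then $\|a-e_1\|\le5\sigma$ and $|(a-w)^\top x|\le2\varepsilon\ell$. In particular $a^\top x<0$, so the word $Ra$ causes a correction. Since $\bigl\|a/\|a\|^2-w\bigr\|=\|a-w\|/\|a\|$ and $\|a\|\ge1/2$, the distance from the new estimate to $\pi(t+\ell)$ is at most
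$$\frac{2|(a-w)^\top x|+\|\Delta\|\,\|a-w\|}{\|a\|}\le12\varepsilon\ell=\frac{\sigma\ell}{2}.$$
If $t+\ell$ is good, the next hop may therefore have any length of at least $\max(\lambda,\ell/2)$ that keeps the parameter in $[0,\kappa]$.

*Number of hops.* Start from $\hat\theta_1=\pi(t_0)$, where $t_0$ is the first good parameter, and put $\ell_0=0$. Let $t_{i+1}$ be the first good parameter not smaller than $t_i+\lambda+\ell_i/2$, and put $\ell_{i+1}=t_{i+1}-t_i$. Suppose that this process stops after $J$ hops.

The intervals $[t_i,\ t_i+\lambda+\ell_i/2]$, for $0\le i\le J$, cover all good parameters. Since $\sum\ell_i\le\kappa$,
$$3\kappa/4\le(J+1)\lambda+\kappa/2 .$$
Hence $N\ge J\ge\kappa R^L/(4C)-1$, which has order $q^L$. This proves (c) and completes the proof of theorem 2. ∎

## 5 Conclusion

For noise-free observations, fixed $L\ge3$ and a fixed margin $\gamma\le1/(15\sqrt L)$, we determined the order of the largest number of corrections of unrelaxed LIMBO in four classes of inputs. With a symmetric uniform quantizer, it is proportional to the number $q^L$ of available regressors. With $q$ arbitrary levels, it rises to $q^{L^2+L-4}$.

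These are worst-case statements in exact arithmetic. The inputs of section 4.2 use finely tuned levels and do not describe the behaviour under a typical random input. The sharp dependence of the constants on $\gamma$, and the exponents for margins between $1/(15\sqrt L)$ and $1/\sqrt2$, are not determined here.
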